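# THE CONTINUOUS $p$-DEFENSE PROBLEM: HARDNESS ON TREES AND A DICHOTOMY FOR FINITE DOMINATING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous $p$-Defense problem asks for $p$ points on the edges of a graph that maximize the sum of their nearest neighbor distances. Its discrete version is polynomially solvable on trees. In 1991 Tamir found a polynomial finite dominating set (FDS) for the continuous version on stars, and left the case of general trees open.

We prove that the continuous problem is strongly NP-hard on caterpillars. Hence, unless P = NP, no FDS for trees can be constructed in polynomial time. When $p$ and the edge lengths are written in binary, the problem is NP-hard even on one fixed tree with 168 nodes.

We then classify all classes of connected graphs that are closed under subdivisions and connected minors. If the number of nodes of degree at least three on a simple path is bounded over the class, an FDS and an optimal solution can be found in time polynomial in $p$ and the input length. Otherwise the problem is strongly NP-hard. For graphs of bounded treewidth we also give a fully polynomial approximation scheme, which remains polynomial when $p$ is written in binary.

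**Key words.** location theory, obnoxious facilities, dispersion, finite dominating sets, tree networks

**AMS subject classifications.** 90B80, 90C27, 68Q17, 68W25

## 1. Introduction

Consider a connected simple graph $G=(V,E)$ with $n$ nodes and $m\ge 1$ edges, where each edge $e$ is a line segment of positive rational length $\ell_e$. Write $A(G)$ for the union of these segments and $d$ for the shortest path metric on $A(G)$. A *solution* is a family $X=\{x_1,\dots,x_p\}$ of $p\ge2$ points of $A(G)$, called facilities. Several facilities may share a location. Put $r(x_i)=\min\{d(x_i,x_j)\mid j\ne i\}$.

**The $p$-Defense problem.** Find a solution maximizing

$$f(X)=\sum_{i=1}^p r(x_i). \tag{1.1}$$

The decision version asks whether the maximum is at least a given rational number. In the discrete version the facilities are confined to $V$. Unless $p$ is said to be in binary, "polynomial" means polynomial in $p$ and in the encoding length of the graph.

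The model is due to Moon and Chaudhry [11]. In finite metric spaces its objective is known as remote-pseudoforest [3] or sum-min diversity, and it can be approximated within a constant factor [1]. Recent work on continuous dispersion on graphs [5], [6], [8] concerns a different criterion, a common lower bound on all pairwise distances.

The standard way to solve a continuous network location model is to construct a *finite dominating set* (FDS), that is, a finite set of points containing an optimal solution, and then to solve a discrete problem. Hooker, Garfinkel, and Chen [7] develop this method in general. Since an optimal solution is itself an FDS, the issue is always whether an FDS can be constructed efficiently.

Tamir [13] studied four criteria for locating identical obnoxious facilities. For three of them, including the homogeneous $p$-Maximin and $p$-Maxisum criteria, he reported polynomial algorithms for the continuous problem on trees. The exception was (1.1). For this objective he reported an $O(p^2n^3)$ algorithm for the discrete problem on trees and an FDS with $O(n^3p^2)$ points for stars. He left open the construction of a polynomial FDS for general trees [13, §4].

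We know of no later progress on this question. The closest negative result is that of Puerto and Rodríguez-Chía [12], who rule out a polynomial FDS for the general ordered $p$-median model, even on paths. Theirs is a cardinality bound for a model with arbitrary rank weights, whereas (1.1) has no data other than the edge lengths and $p$.

We answer Tamir's question and determine where the FDS method stops working for (1.1). A *caterpillar* is a tree consisting of a path and pendant edges attached to it. A *branch node* is a node of degree at least three.

1. The problem is strongly NP-hard on caterpillars (Theorem 2.3). Thus no FDS for trees can be constructed in polynomial time unless P = NP.
2. If $p$ and the lengths are in binary, the problem is NP-hard on a single fixed caterpillar (Theorem 3.1).
3. If each simple path has a bounded number of branch nodes, an FDS and an optimal solution can be found in polynomial time (Theorem 4.4). Unless P = NP, these are the only polynomial cases among classes closed under subdivisions and connected minors (Theorem 4.5).
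4. On graphs of bounded treewidth there is a fully polynomial approximation scheme, even with $p$ in binary (Theorem 5.1).

## 2. The $p$-Defense problem on caterpillars

Both hardness proofs pass through an auxiliary problem on the real line. We begin with three elementary facts.

Call $\sum_{j=1}^k|g_j-g_{j-1}|$ the *variation* of a real sequence $g_0,\dots,g_k$, and denote it by $\operatorname{var}(g)$. Since $2\min\{a,b\}=a+b-|a-b|$,

$$\sum_{j=1}^{k}\min\{g_{j-1},g_j\}=\sum_{j=1}^{k-1}g_j+\frac{g_0+g_k}{2}-\frac{\operatorname{var}(g)}2. \tag{2.1}$$

Next, for any reals $g_1,\dots,g_Q$,

$$\sum_{j=1}^{Q-1}\min\{g_j,g_{j+1}\}\le\sum_{j=1}^Q g_j-\max_j g_j\le\Big(1-\frac1Q\Big)\sum_{j=1}^Qg_j. \tag{2.2}$$

To see the first inequality, fix a largest entry and bound each minimum by its argument farther from that entry. The two ends of (2.2) are equal if and only if all the $g_j$ are equal.

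The *contribution* of a set $Z$ of facilities is $\sum_{x\in Z}r(x)$.

**LEMMA 2.1.** *Suppose that a walk of length $\lambda$ in $A(G)$ visits a set $Z$ of facilities and a facility $o$. Then $Z-\{o\}$ contributes at most $\lambda$. If $|Z|\ge2$, then $Z$ contributes at most $2\lambda$.*

*Proof.* Mark one visit to each member of $Z\cup\{o\}$, and order the marks along the walk. For $x\neq o$, bound $r(x)$ by the length of the walk between the mark of $x$ and the next mark in the direction of $o$. These parts of the walk do not overlap. For the second claim choose $o\in Z$ and note that $r(o)\le\lambda$. □

**The chain problem.** A *chain* has $\nu\ge2$ *sites* $s_1<\dots<s_\nu$ on the line. Put
$$L=s_\nu-s_1,\qquad \varepsilon=10^{-5}/\nu .$$
*Link* $i$ is the interval $[s_i,s_{i+1}]$, and its length $\ell_i$ must exceed 2. It is *short* if $\ell_i\le3$, and *long* otherwise. Some short links are *marked*. Some sites are *pegged*, and each pegged site $i$ comes with a set $\Pi_i\subseteq[-\varepsilon,\varepsilon]$ of one or two numbers. The other sites are *free*. Finally, an integer $q\ge\max\{\nu,L/3\}$ is given. All data are rational.

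A *placement* $Y$ consists of $q$ points on the line:

- a *site point* $s_i+t_i$ for each $i$, where $|t_i|<1$, and $t_i\in\Pi_i$ if site $i$ is pegged;
- $q-\nu$ further points, each lying in $[s_i+1,s_{i+1}-1]$ for some long link $i$.

The distances between consecutive points of $Y$ are its *gaps*. The *term* of a point is the smaller of its adjacent gaps, or its only adjacent gap if the point is first or last. The *elongation* of link $i$ is $t_{i+1}-t_i$. The value of $Y$ is

$$\Phi(Y)=(\text{sum of the }q\text{ terms})-(\text{sum of the elongations of the marked links}).$$

We call $Y$ *tame* if $|t_i|\le\varepsilon$ for all $i$ and every gap lies in $[2+2\varepsilon,\,2+20\varepsilon]$.

**The caterpillar of a chain.** Take a path, the *spine*, through nodes $u_1,v_1,\dots,u_\nu,v_\nu$ in this order. These nodes are called *roots*. The segment from $v_i$ to $u_{i+1}$, called *connector* $i$, has length $\ell_i-2$.

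If site $i$ is free, set $d(u_i,v_i)=2$. If it is pegged, set $d(u_i,v_i)=1.8$, and for each $t\in\Pi_i$ attach a pendant edge of length $0.1$, a *peg*, at the point of this segment at distance $0.9+t$ from $u_i$. The tip of that peg is at distance $1+t$ from $u_i$ and $1-t$ from $v_i$. The segment from $u_i$ to $v_i$, with its pegs, is *window* $i$.

Attach to every root five pendant edges of length $H=1+30\varepsilon$, called *hairs*. For each marked link $i$, attach one more hair to $u_i$ and one more to $v_{i+1}$. A root is not regarded as a point of its hairs.

Let $T$ be the resulting caterpillar and $h$ its number of hairs, so that $10\nu\le h\le12\nu$. Set
$$p=h+q,\qquad C=h(H+1).$$

**PROPOSITION 2.2.**

(i) *For every tame placement $Y$ there is a solution $X$ on $T$ with $f(X)=C+\Phi(Y)$.*

(ii) *For every solution $X$ on $T$ with $f(X)\ge C+L+1.99$ there is a placement $Y$ with $f(X)\le C+\Phi(Y)$.*

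*Proof.* Every placement has an image in $T$. The site point $s_i+t_i$ is sent to the point of window $i$ at distances $1+t_i$ and $1-t_i$ from $u_i$ and $v_i$. The interval $[s_i+1,s_{i+1}-1]$ is sent isometrically onto connector $i$, preserving the order. The distances between consecutive images are exactly the gaps.

Sum the distances from all hair tips to the image point in the window containing their root. The result is

$$C-\sum_{i\text{ marked}}(t_{i+1}-t_i). \tag{2.3}$$

(i) Let $X$ consist of the image of $Y$ and the $h$ hair tips. Since all gaps are at least $2+2\varepsilon$ and $H>1+\varepsilon$, the facility in window $i$ is a nearest facility to both $u_i$ and $v_i$. Therefore the hair tips contribute (2.3).

An image point is at distance at least $H+1-\varepsilon$ from every hair tip, which exceeds every gap. Its nearest neighbor is thus its predecessor or its successor, and it contributes its term. This proves (i).

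(ii) Give an *allowance* of $2H$ to each hair, $1+H$ to each window, and $\ell_i-2$ to connector $i$. The allowances add up to
$$\Omega=2Hh+L+2+30\varepsilon\nu .$$
We have $C=2Hh-30\varepsilon h$ and $30\varepsilon(h+\nu)<0.004$. The hypothesis therefore gives

$$f(X)>\Omega-0.02. \tag{2.4}$$

Call a root *active* if at least two of its hairs carry facilities.

*Step 1. Some root is active.* The total length of $T$ is at most $L+2+hH\le3p$. A closed walk of length at most $6p$ thus visits all facilities, so some facility $o$ has $r(o)\le6$.

Suppose that no root is active. Walk along the spine, making a detour into every peg and every occupied hair. This walk visits all facilities and has length at most $L+2+0.2\nu+4H\nu$. By Lemma 2.1, $f(X)\le L+8+0.2\nu+4H\nu$. This contradicts (2.4), since $2Hh\ge20\nu$.

*Step 2. The hairs at an active root.* For an active root $c$, let $\delta_c=H-\min_{x\in X}d(c,x)\ge0$. By Lemma 2.1, the facilities on a hair at $c$ contribute at most $H+d(c,o)$, for any facility $o$ not on that hair. Hence every hair at $c$ contributes at most $2H$, and all but at most one contribute at most $2H-\delta_c$. Together they fall short of their allowance by at least $4\delta_c$.

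*Step 3. The rest of the tree.* The active roots cut the spine into segments. Such a segment, with its pegs and the hairs at its inactive roots, is a *section*. A facility located at an active root is assigned to one of the sections containing that root. The allowance of a section is the total allowance of its parts. There are three cases.

(a) The section is connector $i$, and both its ends are active. If it contains facilities, walk from a facility on a hair at $v_i$ to the last of them. The length of this walk is at most $H+(\ell_i-2)-(H-\delta_{u_{i+1}})$. So the section exceeds its allowance by at most $\delta_{u_{i+1}}$.

(b) The section is window $i$, and both its ends are active. Every point of the window is within distance 1 of an end. A single facility therefore contributes at most the allowance $1+H$.

Suppose instead that there are two or more facilities. A walk of length at most 2.2 from $u_i$ to $v_i$ covers the window. Deleting its parts before the first facility and after the last leaves a length of at most $0.2+\delta_{u_i}+\delta_{v_i}$. By Lemma 2.1, the contribution is at most
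$$0.4+2\delta_{u_i}+2\delta_{v_i}\le(1+H)-1.6+2\delta_{u_i}+2\delta_{v_i}.$$
The same bound holds for an empty window.

(c) The section contains $j\ge1$ inactive roots. By Step 1, one of its ends is active. Each of its windows has an inactive root, so it has at most $j$ windows. It also has at most $j$ occupied hairs. Start at a facility on a hair of an active end, and traverse the section with detours into its pegs and occupied hairs. By Lemma 2.1, the contribution exceeds the allowance of the windows and connectors of the section by at most $H+0.2j+2Hj\le4j$. Its hairs have an allowance of at least $10j$. So the section falls short of its allowance by at least $6j$.

*Step 4. The structure of $X$.* Let $I$ be the number of inactive roots. Let $W$ be the number of windows in case (b) that do not hold exactly one facility. Each $\delta_c$ appears in Step 3 with total coefficient at most 3. Summing Steps 2 and 3 yields

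$$f(X)\le\Omega-6I-1.6W-\sum_{c\text{ active}}\delta_c. \tag{2.5}$$

By (2.4), $I=W=0$ and every $\delta_c<0.02$.

All facilities on a hair at $c$ lie within $\delta_c$ of its tip. If the hair held no facility, or more than one, it would contribute at most $2\delta_c<0.04$. The bound used for it in Step 2 exceeds $1.98$, so (2.5) would improve by more than 1, contradicting (2.4). Thus every hair holds exactly one facility, and exactly $q$ facilities lie off the hairs.

No facility is within distance $0.98$ of a root. Consequently the connectors of short links are empty, and the facility in the window of a pegged site lies on a peg.

Now bound $r(x)$, for a facility $x$ on a hair, by the distance from the tip of that hair to the facility in the window containing its root. For each of the other $q$ facilities, bound $r(x)$ by the distance to the nearer of its predecessor and successor among them. Moving each facility on a peg to the tip of that peg does not decrease any of these bounds. After this move the $q$ facilities are the image of a placement $Y$. By (2.3), the bounds sum to $C+\Phi(Y)$. □

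The first reduction encodes an exact cover by a sum of reciprocals of primes. Wojtczak [14] used this device to prove that the subset sum problem with rational data is strongly NP-complete.

**THEOREM 2.3.** *The continuous $p$-Defense problem is strongly NP-hard on caterpillars of maximum degree at most eight. Specifically, the decision version is NP-hard when $p$, the edge lengths, and the threshold are integers bounded by a polynomial in $n$.*

*Proof.* We reduce from Exact Cover by 3-Sets [4]. Let $S_1,\dots,S_\mu$ be triples in a ground set $R$. Assign distinct primes $\pi_w>\mu+2$ of polynomial magnitude to the elements $w\in R$.

Define $J=\mu+|R|$ items. Item $j$ has a positive integer $\alpha_j$ and a set $B_j$ of one or two integers.

- For a triple $S_j$, let $\alpha_j=\prod_{w\in S_j}\pi_w$ and $B_j=\{0,\ \sum_{w\in S_j}\alpha_j/\pi_w\}$.
- For an element $w$, let $\alpha_j=\pi_w$ and $B_j=\{-1\}$.

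All members of $B_j$ have absolute value at most $\alpha_j$. Consider the equation

$$\sum_{j=1}^J\frac{\beta_j}{\alpha_j}=0,\qquad\beta_j\in B_j. \tag{2.6}$$

Its left side is $\sum_w(n_w-1)/\pi_w$, where $n_w$ counts the triples $S_j$ that contain $w$ and have $\beta_j\ne0$. If this sum vanishes, then $\pi_w$ divides $n_w-1$, and so $n_w=1$, for every $w$. Thus (2.6) is solvable if and only if an exact cover exists.

Put $Q=1+\max_j\alpha_j$. The chain has $2J$ consecutive *blocks* of $Q$ links each. Let $q=\nu=2JQ+1$, and number the sites from 0 to $2JQ$. Links in odd blocks have length $2+5\varepsilon$, and links in even blocks have length $2+15\varepsilon$.

Mark the first and last link of every odd block, and the last link of block $2J$. Incidence then defines a bijection between the marked links and the *block ends* $0,Q,\dots,2JQ$.

Let $\eta=\varepsilon/(JQ^2)$. Peg sites $0$ and $2JQ$ with the set $\{0\}$. For each item $j$, peg two more sites:

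- the site $Q-\alpha_j$ links from the left end of block $2j-1$, with the set $\{0\}$;
- the site $\alpha_j$ links from the left end of block $2j$, with the set $\eta B_j$.

Consider any placement. The term of a block end, minus the elongation of its marked link, is at most the length of that link. Apply (2.2) to the interior points of each block. The gaps sum to $L=JQ(4+20\varepsilon)$, so

$$\Phi\le\Phi^*:=\Big(1-\frac1Q\Big)L+2J(2+5\varepsilon)+2+15\varepsilon=L+2+15\varepsilon-10J\varepsilon .$$

Note that $\Phi^*\ge L+1.99$. We show that a solution of value at least $C+\Phi^*$ exists if and only if (2.6) is solvable.

Suppose that such a solution exists. By Proposition 2.2(ii), some placement attains $\Phi^*$. Then the gaps within each block are equal, so the displacements $t_i$ form an arithmetic progression on each block. Write $z_k=t_{kQ}$. The two pegged sites of item $j$ give

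$$\alpha_jz_{2j-2}+(Q-\alpha_j)z_{2j-1}=0,\qquad (Q-\alpha_j)z_{2j-1}+\alpha_jz_{2j}=Q\eta\beta_j \tag{2.7}$$

for some $\beta_j\in B_j$. Hence $z_{2j}-z_{2j-2}=Q\eta\beta_j/\alpha_j$. Since $z_0=z_{2J}=0$, we obtain (2.6).

Conversely, given a solution of (2.6), put $z_0=0$ and define the other $z_k$ by (2.7). Then $z_{2J}=0$, $|z_{2j}|\le JQ\eta$, and $|z_{2j-1}|\le JQ^2\eta=\varepsilon$. Linear interpolation within the blocks gives a tame placement. Its gaps are at most $2+7\varepsilon$ in odd blocks and at least $2+13\varepsilon$ in even blocks. So the term of each block end is the gap on its marked link, and $\Phi=\Phi^*$. Now apply Proposition 2.2(i).

Finally, all edge lengths of $T$ and the threshold $C+\Phi^*$ are integer multiples of $\eta$. The integer $1/\eta$ is polynomially bounded, and scaling by it completes the proof. □

*Remark* 2.4. Subdividing the edges shows that the problem is also NP-hard on trees whose edges all have unit length.

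## 3. The $p$-Defense problem on a fixed tree

The homogeneous $p$-Maximin and $p$-Maxisum problems on trees have algorithms whose operation counts are polynomial and independent of $p$ [13, §§2, 3]. For (1.1), such a bound is impossible even on one fixed tree, unless P = NP.

The reason is arithmetic. Equally spaced facilities on a segment of length $\ell$ have spacing $\ell/k$ for an integer $k$, and a chain can tie the spacings on two segments together. We use this to encode the following problem, which Manders and Adleman [10] proved NP-complete (see also [4]). Lipshitz [9] used it in a similar spirit for systems with a fixed number of divisibility constraints.

**The quadratic congruence problem.** Given integers $a,b,c$ in binary, decide whether $u^2\equiv a\pmod b$ for some integer $u$ with $1\le u\le c$.

We may assume that $b\ge2$, $0\le a<b$, and $1\le c\le b$.

**THEOREM 3.1.** *There is a caterpillar $T_0$ with 168 nodes on which the continuous $p$-Defense problem is NP-hard, when $p$ and the edge lengths are given in binary.*

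*Proof.* We use a chain with $\nu=12$ sites. Sites $1,4,5,7,8,11,12$ are pegged with the set $\{0\}$, and links $1,3,5,8,10$ are marked. Its caterpillar $T_0$ has 24 roots, 130 hairs, and 7 pegs, hence 168 nodes. Only the lengths and $q$ depend on $a,b,c$.

Put
$$\gamma=2+10\varepsilon,\qquad N=24b^3/\varepsilon,\qquad K=N^2/\varepsilon,\qquad\tau=N^{-2},\qquad q=K+9 .$$
Both $N$ and $K$ are integers, and $2b$ divides $N$. For $u>-N$ define the decreasing function $\mu(u)=\gamma N/(N+u)$. We have $|\mu(u)-\gamma|\le\varepsilon/8$ for $0\le u\le b$. Let $U=\mu(1)$ and $U'=2\gamma-\mu(c)$. The link lengths are as follows.

| link | 1, 2, 3 | 4 | 5, 6 | 7 | 8, 9, 10 | 11 |
|---|---|---|---|---|---|---|
| length | $U$ | $\gamma N$ | $\gamma$ | $\gamma(N^2-2a)/(2b)$ | $U'$ | $(\gamma+\varepsilon)K$ |

Links 4, 7, and 11 are long, the others are short, and $L\le3q$. All data have polynomial encoding length.

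*An upper bound.* Consider any placement, and let $g_i$ be the gap on short link $i$. Let $D_1$ be the variation of the sequence of all gaps from $g_3$ through $g_5$. Let $D_2$ be the variation of the sequence from $g_6$ through $g_8$. Write $z^+=\max\{z,0\}$. The pegs give
$$g_1+g_2+g_3=3U,\qquad g_5+g_6=2\gamma,\qquad g_8+g_9+g_{10}=3U'.$$

The terms of sites 1, 2, 3, minus the elongations of links 1 and 3, add up to
$$2U+\frac{3U-g_3}{2}-\frac{|g_1-g_2|}2-(g_3-g_2)^+\ \le\ \frac{7U-g_3}2-(g_3-U)^+ .$$
The inequality holds because the last two subtracted quantities sum to at least $\big(g_3-(g_1+g_2)/2\big)^+=\frac32(g_3-U)^+$. The remaining parts of $\Phi$ are bounded as follows.

- Symmetrically, sites 9, 10, 11, with marked links 8 and 10, give at most $(7U'-g_8)/2-(g_8-U')^+$.
- By (2.1), the points from site 4 through site 5 give $\ell_4+(g_3+g_5-D_1)/2$.
- By (2.1), the points from site 7 through site 8 give $\ell_7+(g_6+g_8-D_2)/2$.
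- Site 6, with marked link 5, gives at most $\gamma$.
- The points after site 11 give at most $\ell_{11}$.

With $\Phi^*=L+(U+U')/2$, the sum of these bounds is

$$\Phi\le\Phi^*-P,\qquad P=\frac{D_1+D_2}2+(g_3-U)^++(g_8-U')^+ . \tag{3.1}$$

Equality holds if $g_1=g_2\ge g_3$, $g_5\le g_6$, $g_8\le g_9=g_{10}$, and the gaps in link 11 are equal and at least $g_{10}$.

*An identity.* For $1\le u\le c$ put $\kappa(u)=\ell_7/(2\gamma-\mu(u))$. Clearing denominators verifies that

$$\kappa(u)=\frac{(N^2-2a)(N+u)}{2b(N+2u)}=\frac{N(N-u)}{2b}+\frac{u^2-a}{b}+\frac{au-2u^3}{b(N+2u)} . \tag{3.2}$$

For integer $u$, the first summand is an integer. The last has absolute value at most $2b^2/N<1/(2b)$.

We claim that a solution of value at least $C+\Phi^*-\tau$ exists if and only if the congruence is solvable.

*From a solution to the congruence.* Since $\Phi^*-\tau\ge L+1.99$, Proposition 2.2(ii) and (3.1) give a placement with $P\le\tau$. Let link 4 contain $N+u$ gaps, so that their mean is $\mu(u)$. Let link 7 contain $k$ gaps, with mean $\mu'=\ell_7/k$.

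Both $g_3$ and $g_5$ are within $D_1$ of $\mu(u)$. Both $g_8$ and $\mu'$ are within $D_2$ of $g_6=2\gamma-g_5$. Therefore
$$\mu(c)-2\tau\le\mu(u)\le\mu(1)+2\tau,\qquad|\mu'-(2\gamma-\mu(u))|\le2\tau .$$
For $0\le j\le c$ we have $\mu(j)-\mu(j+1)\ge1/N>2\tau$. It follows that $1\le u\le c$, and then $\mu'\ge2$. As $\kappa(u)\le N^2/(2b)$,
$$|\kappa(u)-k|=\frac{\kappa(u)}{\mu'}\,\big|\mu'-(2\gamma-\mu(u))\big|\le\frac1{2b}.$$
By (3.2), $(u^2-a)/b$ is at distance less than $1/b$ from an integer. Hence it is an integer.

*From the congruence to a solution.* Let $u$ solve the congruence, and put
$$k=\frac{N(N-u)}{2b}+\frac{u^2-a}b .$$
This is an integer between $N^2/(4b)$ and $N^2/2$. Divide links 4, 7, and 11 into $N+u$, $k$, and $K-(N+u)-k$ equal gaps, respectively. Place the free site points so that
$$g_3=g_5=\mu(u),\qquad g_6=g_8=2\gamma-\mu(u),\qquad g_1=g_2,\qquad g_9=g_{10}.$$
There are $K+8=q-1$ gaps in all. We have $D_1=0$, $g_3\le U$, and $g_8\le U'$. By (3.2),
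$$P=\Big|\frac{\ell_7}k-g_6\Big|=\frac{g_6\,|\kappa(u)-k|}{k}\le3\cdot\frac{2b^2}{N}\cdot\frac{4b}{N^2}=\varepsilon\tau .$$

Link 11 has between $(1-\varepsilon)K$ and $K$ gaps, so these gaps lie in $[\gamma+\varepsilon,\gamma+4\varepsilon]$. All other gaps are within $\varepsilon$ of $\gamma$, and all displacements are at most $\varepsilon$ in absolute value. Thus the placement is tame and satisfies (3.1) with equality. Proposition 2.2(i) gives the required solution. □

## 4. Finite dominating sets

We now return to general graphs. The reduction in Theorem 2.3 passes a displacement through a long sequence of branch nodes. We show that without such sequences a polynomial FDS can be constructed.

Assign each facility of a solution to one edge containing it. Orient every edge, and order its facilities accordingly. The first and last facility of an edge are *outer*, and the others are *inner*. A solution is *even* if the facilities of each edge are equally spaced.

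**LEMMA 4.1.** *Every solution can be made even without moving an outer facility or decreasing $f$.*

*Proof.* Let edge $e$ have $k\ge3$ facilities, with gaps $g_1,\dots,g_{k-1}$. A path from a facility of another edge to an inner facility of $e$ meets an outer facility of $e$. So the contributions of the other edges do not depend on the inner facilities of $e$.

Delete the inner facilities of $e$ temporarily, and let $g_0$ and $g_k$ be the nearest neighbor distances of its first and last facility. With the inner facilities restored, the contribution of $e$ is the left side of (2.1).

The mean $\bar g$ of $g_1,\dots,g_{k-1}$ lies between the smallest and the largest of these gaps. Hence $\operatorname{var}(g)\ge|g_0-\bar g|+|\bar g-g_k|$. Replacing $g_1,\dots,g_{k-1}$ by $\bar g$ therefore does not decrease (2.1). Treat the edges one at a time. □

**A family of linear programs.** The first and last facility of edge $e$ are given the *names* $(e,1)$ and $(e,2)$. If $e$ has one facility, only $(e,1)$ is in use. If it has none, neither is.

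A *pattern* consists of nonnegative integers $k_e$ with $\sum_ek_e=p$, and a name $\lambda(v)$ for each node $v$. Here $k_e$ is the number of facilities of $e$, and $\lambda(v)$ is meant to be the outer facility nearest to $v$.

Each node has two variables $y_v=(a_v,b_v)$, meant to be its smallest and second smallest distances to outer facilities. For a name $x$ put
$$\rho(v,x)=\begin{cases}a_v&\text{if }\lambda(v)=x,\\ b_v&\text{otherwise,}\end{cases}\qquad\bar\rho(v,x)=a_v+b_v-\rho(v,x).$$

An edge with $k_e\ge1$ has variables $\xi_e$, the position of its first facility, and $g_e$, its spacing. It also has a variable $r_x$ for each of its names $x$ in use. For an end $w$ of $e$, let $d_e(w,x)$ be the distance from $w$ to $x$ along $e$. This is an affine function of $\xi_e$ and $g_e$.

Let $\Lambda=\sum_e\ell_e$. The *constraints of the edge* $e=(u,v)$ are

$$0\le a_w\le b_w\le\Lambda\quad(w=u,v),\qquad|\rho(u,x)-\rho(v,x)|\le\ell_e\quad(\text{all names }x), \tag{4.1}$$

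together with the following when $k_e\ge1$:

$$\xi_e\ge0,\qquad g_e\ge0,\qquad\xi_e+(k_e-1)g_e\le\ell_e,\qquad g_e=0\ \text{ if }k_e=1, \tag{4.2}$$

$$\rho(w,x)\le d_e(w,x),\qquad0\le r_x\le d_e(w,x)+\bar\rho(w,x),\qquad r_x\le g_e\ \text{ if }k_e\ge2 . \tag{4.3}$$

In (4.3), $w$ ranges over $u,v$, and $x$ ranges over the names in use on $e$. The program of the pattern maximizes
$$\sum_{e:\,k_e\ge3}(k_e-2)g_e+\sum_xr_x .$$

Its feasible region is a polytope. Each edge has only $O(1)$ distinct constraints, since all names other than $\lambda(u),\lambda(v)$ give the same inequality in (4.1). These constraints are determined by $k_e,\lambda(u),\lambda(v)$, and they involve only $y_u$, $y_v$, and the variables of $e$.

**LEMMA 4.2.** *A feasible point of any of these programs describes an even solution whose value is at least the objective value of the point. Conversely, every even solution $X$ is described by a feasible point of some program with objective value $f(X)$, in which $a_v,b_v$ are the two smallest distances from $v$ to outer facilities.*

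*Proof.* Take a feasible point. Summing (4.1) along a shortest path and using (4.3) gives $\rho(w,x)\le d(w,x)$ for every node $w$ and every outer facility $x$. Moreover, $\bar\rho(w,x)\le\rho(w,x')$ whenever $x'\ne x$.

Let $x$ be an outer facility of $e$. Among the shortest paths from $x$ to a nearest neighbor, there is one that either runs within $e$ to another facility of $e$, or runs along $e$ to an end $w$ and then to an outer facility $x'\ne x$. Its length is at least $g_e$ in the first case, and at least $d_e(w,x)+\bar\rho(w,x)$ in the second. Thus $r(x)\ge r_x$. Each inner facility of $e$ contributes $g_e$. This proves the first claim.

For the converse, give $\lambda(v),a_v,b_v$ their intended values and put $r_x=r(x)$. Then $\rho(v,x)=\min\{d(v,x),b_v\}$ for a name in use, and $\rho(v,x)=b_v$ otherwise. Both expressions are 1-Lipschitz in $v$, which gives (4.1). Also, $\bar\rho(w,x)$ is the distance from $w$ to an outer facility other than $x$, which gives (4.3). □

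By Lemmas 4.1 and 4.2, the optimal value of (1.1) is the largest value of these programs. In particular, a pattern is a certificate for the decision version, even with $p$ in binary. The decision problems in Theorems 2.3 and 3.1 are therefore NP-complete.

The next lemma plays the role of the discrete algorithm for trees reported in [13].

**LEMMA 4.3.** *Let $G$ have bounded treewidth, and let $S\subseteq A(G)$ be a nonempty finite set of rational points. A solution at least as good as every solution contained in $S$ can be found in time polynomial in $p$ and the encoding lengths of $G$ and $S$.*

*Proof.* Subdivide $G$ at the points of $S$. The treewidth remains bounded. By Lemmas 4.1 and 4.2, it suffices to optimize over all patterns and all feasible points in which every $a_v$ and $b_v$ is a distance between two nodes.

Each node then has polynomially many states $(\lambda(v),a_v,b_v)$. Given $k_e$ and the states of both ends of $e$, the best objective contribution of $e$ is the value of a linear program of constant size, or $-\infty$ if that program is infeasible. It remains to maximize the sum of these contributions subject to $\sum_ek_e=p$.

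Take a rooted tree decomposition of bounded width [2], and assign each edge to one bag containing its ends. For each bag, each choice of states for its nodes, and each $k\le p$, compute the best total contribution of the edges assigned at or below that bag when they carry $k$ facilities. These tables have polynomial size. They are computed from the leaves upward, adding one edge or one child bag at a time and trying all ways to split $k$. □

**THEOREM 4.4.** *Fix an integer $\beta\ge0$. On graphs in which no simple path contains more than $\beta$ branch nodes, an FDS of cardinality polynomial in $n$ and $p$ can be constructed in polynomial time, and the continuous $p$-Defense problem can be solved in polynomial time. The degrees of the polynomials depend on $\beta$.*

*Proof.* Suppress nodes of degree two, adding the lengths of their two edges, as long as the graph stays simple. This does not change $A(G)$. Every remaining node of degree two lies on a triangle. Hence no simple path has three consecutive nonbranch nodes, unless $G$ is a triangle. Every simple path now has at most $D=3\beta+3$ nodes.

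A *local system* of an edge $e=(u,v)$ is obtained by choosing $k_e,\lambda(u),\lambda(v)$, choosing a subset of the resulting constraints of $e$, and turning them into equations. Each edge has at most $K=O(pm^2)$ local systems.

Take an optimal pattern and an optimal vertex of its polytope, with node variables $y_v^*$. The constraints that are tight at this vertex select one local system for each edge. The vertex is the unique common solution of the selected systems. We will construct a short list containing $y_w^*$, for every node $w$, without knowing this selection.

Fix $w$ and a depth first search tree rooted at $w$. Every edge of $G$ joins a node, its lower end, to one of the ancestors of that node. Let $P(v)$ be the set of nodes on the tree path from $w$ to $v$, so that $|P(v)|\le D$.

Let $F(v)$ be the set of values of $(y_z)_{z\in P(v)}$ that extend to a solution of the selected systems of all edges whose lower end is $v$ or a descendant of $v$. It is a nonempty affine subspace of a space of dimension at most $2D$, and $F(w)=\{y_w^*\}$.

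The systems belonging to the subtrees of different sons of $v$ share no variables other than those of $P(v)$. Therefore $F(v)$ is the intersection of the following affine subspaces:

- for each edge from $v$ to an ancestor, the subspace obtained from its selected system by eliminating the variables of that edge;
- for each son $v'$ of $v$, the projection of $F(v')$ that deletes $y_{v'}$.

A nonempty intersection of affine subspaces in dimension at most $2D$ is already the intersection of at most $2D$ of them. Indeed, when they are intersected one at a time, each change lowers the dimension.

Accordingly, define families $\mathcal F(v)$ from the leaves upward. Collect the subspaces arising from *all* local systems of edges from $v$ to its ancestors, and the projections of *all* members of $\mathcal F(v')$ for the sons $v'$. Let $\mathcal F(v)$ consist of all intersections of at most $2D$ collected subspaces, including the whole space. By induction, $F(v)\in\mathcal F(v)$.

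Let $M_j$ be the largest size of $\mathcal F(v)$ over nodes of height at most $j$, and put $M_{-1}=0$. Then
$$M_j\le(1+DK+nM_{j-1})^{2D}.$$
All heights are less than $D$, so the families have polynomial size. They are computed in polynomial time by Gaussian elimination in bounded dimension. The points that form singleton members of $\mathcal F(w)$ make up a list $Y_w$ containing $y^*_w$.

Compute $Y_w$ for every node $w$. Now run through all edges $e=(u,v)$, all local systems of $e$ with $k_e\ge1$, and all pairs $(y_u,y_v)\in Y_u\times Y_v$. Whenever these determine $\xi_e$ and $g_e$ uniquely and (4.2) holds, record the corresponding $k_e$ points of $e$.

At the optimal vertex, the variables of $e$ occur in no other edge's system. They are therefore determined uniquely by $y_u^*$, $y_v^*$, and the selected system of $e$. Hence the recorded points form an FDS.

The sets $P(v)$ are the bags of a tree decomposition of width less than $D$. Lemma 4.3 now yields an optimal solution. □

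Stars satisfy the hypothesis with $\beta=1$. The theorem also covers subdivisions of trees of bounded diameter and of complete bipartite graphs with one side of bounded size. Theorem 3.1 shows that its polynomial dependence on $p$ cannot be replaced by a polynomial dependence on $\log p$, unless P = NP.

**THEOREM 4.5.** *Let $\mathcal G$ be a class of connected graphs closed under subdividing edges and taking connected minors, and allow arbitrary positive rational edge lengths. Exactly one of the following holds.*

(a) *The number of branch nodes on a simple path is bounded over $\mathcal G$. Then an FDS and an optimal solution of the continuous $p$-Defense problem on $\mathcal G$ can be found in polynomial time.*

(b) *$\mathcal G$ contains all caterpillars. Then the problem is strongly NP-hard on $\mathcal G$, and no polynomial algorithm constructs an FDS on $\mathcal G$ unless P = NP.*

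*Proof.* The bounded case is Theorem 4.4, and such a class cannot contain all caterpillars.

Otherwise, take a graph in $\mathcal G$ and a simple path in it with arbitrarily many branch nodes. Subdivide twice every edge that is not on the path. Each branch node of the path now has a private neighbor off the path. Keep the path and one such pendant edge at each of its branch nodes. Any given caterpillar is a contraction of a sufficiently large graph of this form. Thus $\mathcal G$ contains all caterpillars, and Theorem 2.3 applies. By Lemma 4.3, a polynomial construction of an FDS would solve the problem on caterpillars in polynomial time. □

## 5. An approximation scheme

The hardness on trees concerns exact optimization only. We represent an even solution by the triples $(k_e,\xi_e,g_e)$, so that the output is short even when $p$ is large.

**THEOREM 5.1.** *On graphs of bounded treewidth, given a rational $\theta\in(0,1)$, a solution with at least $1-\theta$ times the optimal value can be found in time polynomial in the input length and $1/\theta$, with $p$ given in binary.*

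*Proof.* We first obtain the ratio $1-\theta/2$ in time that is also polynomial in $p$. Let $\ell$ be the largest edge length. Placing one facility at the midpoint of a longest edge and all others at one of its ends shows that the optimal value is at least $\ell/2$.

Divide each edge into $\lceil4p/\theta\rceil$ equal parts, and let $S$ consist of their endpoints. Moving every facility of an optimal solution to a nearest point of $S$ changes each $r(x)$ by at most $\theta\ell/(4p)$. The total loss is at most $\theta/2$ times the optimal value. Apply Lemma 4.3 to $S$.

Now put $K=\lceil8/\theta\rceil$. If $p\le mK$ we are done, so assume $p>mK$.

Consider an edge with $k\ge K$ equally spaced facilities spanning a length $\sigma$. Its contribution lies between $(k-2)\sigma/(k-1)$ and $k\sigma/(k-1)$. Replace $k$ by any other integer that is at least $K$, keeping the outer facilities fixed and the spacing equal. The edge retains at least the fraction $1-2/K$ of its contribution. As in Lemma 4.1, the contributions of the other edges do not change.

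Starting from an even optimal solution, lower the counts that exceed $K$, never below $K$, until $mK$ facilities remain. This shows that the optimal value for $mK$ facilities is at least $1-2/K$ times that for $p$ facilities.

Apply the first part to the problem with $mK$ facilities, and make the result even on the original edges. Some edge has at least $K$ facilities. Add the other $p-mK$ facilities to that edge, keeping its outer facilities fixed and its spacing equal. The resulting ratio is at least
$$(1-2/K)^2(1-\theta/2)\ge1-\theta .\qquad\square$$

*Remark* 5.2. Theorem 5.1 is consistent with strong NP-hardness. The usual argument against a fully polynomial scheme [4] requires integer objective values. Here the optimal value can miss an integer threshold by an exponentially small amount, even when all data are small integers. The same phenomenon occurs for the rational knapsack problems in [14].

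## 6. Summary

Allowing facilities in the interiors of edges changes the $p$-Defense problem on trees from polynomially solvable to strongly NP-hard, already on caterpillars. Unless P = NP, the polynomial FDS sought in [13] cannot be constructed in polynomial time. With $p$ and the lengths in binary, the problem is NP-hard on one tree with 168 nodes.

For classes closed under subdivisions and connected minors, the complexity is decided by the number of branch nodes on a simple path. If this number is bounded, an FDS and an optimal solution can be found in polynomial time. If it is unbounded, the problem is strongly NP-hard. On trees, and on all graphs of bounded treewidth, the problem nevertheless has a fully polynomial approximation scheme.

## REFERENCES

[1] A. BHASKARA, M. GHADIRI, V. MIRROKNI, AND O. SVENSSON, *Linear relaxations for finding diverse elements in metric spaces*, in Advances in Neural Information Processing Systems 29, 2016.

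[2] H. L. BODLAENDER, *A linear-time algorithm for finding tree-decompositions of small treewidth*, SIAM J. Comput., 25 (1996), pp. 1305–1317.

[3] B. CHANDRA AND M. M. HALLDÓRSSON, *Approximation algorithms for dispersion problems*, J. Algorithms, 38 (2001), pp. 438–465.

[4] M. R. GAREY AND D. S. JOHNSON, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, San Francisco, 1979.

[5] A. GRIGORIEV, T. A. HARTMANN, S. LENDL, AND G. J. WOEGINGER, *Dispersing obnoxious facilities on a graph*, Algorithmica, 83 (2021), pp. 1734–1749.

[6] T. A. HARTMANN AND D. MARX, *Independence and domination on bounded-treewidth graphs: Integer, rational, and irrational distances*, arXiv:2606.04572, 2026.

[7] J. N. HOOKER, R. S. GARFINKEL, AND C. K. CHEN, *Finite dominating sets for network location problems*, Oper. Res., 39 (1991), pp. 100–118.

[8] T. JANSSEN, *Approximating δ-dispersion*, arXiv:2607.19053, 2026.

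[9] L. LIPSHITZ, *Some remarks on the Diophantine problem for addition and divisibility*, Bull. Soc. Math. Belg. Sér. B, 33 (1981), pp. 41–52.

[10] K. L. MANDERS AND L. ADLEMAN, *NP-complete decision problems for binary quadratics*, J. Comput. System Sci., 16 (1978), pp. 168–184.

[11] I. D. MOON AND S. S. CHAUDHRY, *An analysis of network location problems with distance constraints*, Management Sci., 30 (1984), pp. 290–307.

[12] J. PUERTO AND A. M. RODRÍGUEZ-CHÍA, *On the exponential cardinality of FDS for the ordered p-median problem*, Oper. Res. Lett., 33 (2005), pp. 641–651.

[13] A. TAMIR, *Obnoxious facility location on graphs*, SIAM J. Discrete Math., 4 (1991), pp. 550–567.

[14] D. WOJTCZAK, *On strong NP-completeness of rational problems*, arXiv:1802.09465, 2018.
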